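# Personalized Federated DPO without Adapter Stationarity or PL: The Sharp Cost of Private Adapters

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated DPO (pFedDPO) trains a shared base model by FedAvg while each client trains a private LoRA adapter. The convergence theorem of Jiang and Sarkar assumes that the adapters are always nearly stationary and satisfy a Polyak–Łojasiewicz (PL) inequality, and it leaves an additive error $C\varepsilon_\phi$. We remove both assumptions without changing the algorithm. For losses with Lipschitz Hessians, $N$ participating clients and step size $\eta$, the adapters add only $O(\eta/\sqrt N+\eta^{4/3})$ to the mean squared base gradient. Both terms are necessary. With one local step per round, the worst-case rate after $T$ steps is therefore $\Theta(N^{-1/4}T^{-1/2}+T^{-4/7})$, whereas earlier analyses of partial personalization give $T^{-1/2}$ for every $N$. If PL is retained, the same proof bounds the gradient of the adapter-optimized objective, with an explicit $O(\eta^2)$ term in place of $C\varepsilon_\phi$.

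## 1 Introduction

Direct Preference Optimization (DPO) (Rafailov et al. 2023) aligns a language model by minimizing a logistic loss on pairs of responses. When the pairs belong to clients who cannot pool them, it can be run in federated form (Jiang 2026). Since clients disagree about what they prefer, Jiang and Sarkar (2026) proposed pFedDPO, which gives each client a private LoRA adapter (Hu et al. 2022) on a shared base. Their theorem replaces the usual gradient diversity by the diversity that remains after adaptation.

That theorem assumes the behavior of the adapters instead of deriving it. Their squared gradients must be at most $\varepsilon_\phi$ throughout training, and $\varepsilon_\phi$ remains in the bound. The loss must also be PL in the adapter, which cannot hold globally for a nontrivial two-factor adapter. General analyses of partial personalization (Pillutla et al. 2022; Chen et al. 2023) avoid these assumptions. However, they charge the adapter noise in full, because adapters are never averaged, so their rates do not improve with the number of clients.

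This paper has three results. Theorem 1 bounds the base gradient of pFedDPO with no stationarity, PL or convexity condition on the adapters. Theorem 2 adds PL and controls the objective studied by Jiang and Sarkar, with no $\varepsilon_\phi$. Theorem 3 shows that the adapter cost in Theorem 1 is exact up to an absolute constant under full participation with one local step.

## 2 Background and Problem Setup

**Federated DPO.** Client $i\in[N]$ has a distribution of preference pairs $(\tau^+,\tau^-)$. Its loss is
$$f_i(\theta,\phi)=\mathbb E\log\big(1+e^{-\beta h_{\theta,\phi}(\tau^+,\tau^-)}\big),$$
where $h_{\theta,\phi}$ is the log-probability margin of the policy relative to a reference policy. Here $\theta$ is the base and $\phi$ is the adapter. Our proofs use only the assumptions below, so $f_i$ may include a regularizer. We write $f=\frac1N\sum_if_i(\theta,\phi_i)$ and let $\Delta<\infty$ be its initial value minus its infimum.

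**LoRA.** An adapter consists of a pair $(A,B)$ of inner dimension $r\ge1$ for each adapted matrix. It shifts the weights by $\Gamma(\phi)$, which places a fixed multiple of $BA$ on that matrix. Without a regularizer, $f_i(\theta,\phi)=\mathcal L^i(\theta+\Gamma(\phi))$.

**The existing guarantee.** Let $F_i(\theta)=\min_\phi f_i(\theta,\phi)$ and $F=\frac1N\sum_iF_i$. Let $\kappa_{\rm eff}^2$ bound $\frac1N\sum_i\|\nabla F_i-\nabla F\|^2$. For $R$ rounds, $E$ local steps, $S$ clients per round and gradient variance $\zeta_g^2$, Theorem 1 of Jiang and Sarkar (2026) states
$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{2(F(\theta^0)-F^*)}{\eta ER}+\frac{8L\eta\zeta_g^2}S+16L^2\eta^2E\kappa_{\rm eff}^2+\frac{16L^2\eta^2E^2\zeta_g^2}S+C\varepsilon_\phi. \tag{1}$$

The constant $\varepsilon_\phi$ is at least the initial squared adapter gradient. Even after a burn-in, it does not decrease with $N$. For $f_i=\frac L2\phi^2$ with noise $\pm\zeta_g$, the mean squared adapter gradient tends to $L\eta\zeta_g^2/(2-L\eta)$. The PL condition has a separate difficulty.

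**Proposition 1.** *If $\mathcal L^i$ is differentiable and $\phi\mapsto\mathcal L^i(\theta+\Gamma(\phi))$ is globally PL for every $\theta$, then $\mathcal L^i$ does not depend on the adapted weights.*

*Proof.* The point $A=B=0$ is stationary, so PL makes it a minimizer. Hence the derivative of $\mathcal L^i$ at $\theta$ vanishes along every rank-one direction in an adapted matrix. These directions span the adapted weights, and $\theta$ is arbitrary. ∎

## 3 Personalized FedDPO without Stationarity or PL

**Algorithm.** Round $t$ proceeds as follows.

- The server draws a uniformly random set $\mathcal S_t$ of $S$ clients and sends them $\theta^t$.
- Each selected client takes $E$ simultaneous stochastic gradient steps from $(\theta^t,\phi_i^t)$, with step size $\eta$ for the base and $\gamma$ for the adapter.
- The server averages the resulting bases. Selected clients keep their new adapters, and the others keep their old ones.

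We set $p=S/N$, allow $\eta\le\gamma\le\eta/p$, and put $w=p\gamma/\eta\in[p,1]$. The algorithm of Jiang and Sarkar is the case $\gamma=\eta$, $w=p$.

**Convergence Analysis.** Without PL, $F$ need not be differentiable, and local steps need not find the best adapter. We therefore first measure the base gradient at the adapters that the clients actually hold:
$$\bar g^t=\frac1N\sum_i\nabla_\theta f_i(\theta^t,\phi_i^t).$$

**Assumption 1 (Smoothness and Noise).** Each $f_i$ has an $L$-Lipschitz gradient and a $\rho$-Lipschitz Hessian in operator norm. At every point, the stochastic gradient error has mean zero and fourth moment at most $\zeta^4$. Samples are independent across calls and independent of client selection. We take $L,\rho,\zeta>0$.

**Assumption 2 (Residual Heterogeneity).** There are $\kappa\ge0$ and $M\ge1$ such that, for all $\theta,\phi_1,\dots,\phi_N$,
$$\frac1N\sum_i\|\nabla_\theta f_i(\theta,\phi_i)-\nabla_\theta f\|^2\le\kappa^2+\frac MN\sum_i\|\nabla_\phi f_i(\theta,\phi_i)\|^2 .$$

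Thus $\kappa$ only has to cover the disagreement that the adapter gradients do not account for. Appendix C verifies both assumptions for log-linear DPO with two-factor LoRA and a penalty that acts only on large factors.

We collect the usual FedAvg terms in
$$\mathcal B=\frac\Delta{\eta ER}+\frac{L\eta\zeta^2}S+\frac{(1-p)L\eta E\kappa^2}S+L^2\eta^2(E-1)^2\kappa^2+L^2\gamma^2E\zeta^2 .$$
Its two heterogeneity terms differ from the one printed in (1). Appendix C shows that both are needed under our assumptions, even without adapters. From now on, $c$ and $C$ denote positive absolute constants.

**Theorem 1 (pFedDPO Convergence).** *Under Assumptions 1 and 2, let $\eta\le cS/(MLNE)$. Then*
$$\frac1R\sum_{t<R}\mathbb E\|\bar g^t\|^2\le C(\mathcal B+\mathcal A),\tag{2}$$
*where*
$$\mathcal A=\min\Big\{wL\gamma\zeta^2,\ \ \sqrt{\frac wN}\,L\gamma\zeta^2+(w\rho^2)^{1/3}(\gamma\zeta^2)^{4/3}\Big\}.$$
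*The bound with the first entry of the minimum needs no Hessian condition and only a variance bound $\zeta^2$.*

***Proof sketch.*** We subtract from each adapter its linearized response to noise in directions of curvature at least $L/\chi$. Descent is then measured at the corrected points. The noise left at those points sees little positive curvature and costs $wL\gamma\zeta^2/\chi$. The subtracted responses are uncorrelated across clients, so they perturb the base gradient by only $\chi L\gamma\zeta^2/N$ in mean square. Balancing these costs gives the square root. The variation of the Hessian limits $\chi$ and gives the exponent $4/3$. Appendix A has the full proof.

Take $S=N$ and $T=ER$, and regard the problem constants as fixed. A small multiple of $\min\{N^{1/4}T^{-1/2},\,T^{-3/7},\,E^{-1}R^{-1/3}\}$ as step size gives
$$\frac1R\sum_{t<R}\mathbb E\|\bar g^t\|^2=O\big(N^{-1/4}T^{-1/2}+T^{-4/7}+R^{-2/3}\big).\tag{3}$$

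The proof also controls the adapters. It constructs points within mean squared distance $C\sqrt N\gamma\zeta^2/L$ of them whose average squared adapter gradient is at most $C(\mathcal B+\mathcal A)/w$.

To return to the left side of (1), we restore PL but not adapter stationarity.

**Assumption 3 (Adapter PL).** The minima $F_i(\theta)$ are attained, each $F_i$ is $L$-smooth, and $\|\nabla_\phi f_i\|^2\ge2\mu(f_i-F_i)$ everywhere, where $0<\mu\le L$.

Smoothness of $F_i$ is automatic after replacing $L$ by $L+L^2/\mu$ (Nouiehed et al. 2019, Lemma A.5). Minimizers need not be unique.

**Theorem 2 (The Adapter-Optimized Objective).** *Under Assumptions 1 and 3, with $\kappa_{\rm eff}<\infty$, Assumption 2 holds with $\kappa^2=2\kappa_{\rm eff}^2$ and $M=4L/\mu$. With these values and $\eta\le cS/(MLNE)$,*
$$\frac1R\sum_{t<R}\mathbb E\|\nabla F(\theta^t)\|^2\le\frac{CL}{\mu w}\Big(\mathcal B+\min\Big\{\mathcal A,\ \frac{L^3\rho^2\gamma^2\zeta^4}{\mu^5w}\Big\}\Big).\tag{4}$$

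Unlike (1), this bound tends to zero whenever $\eta\to0$ and $\eta R\to\infty$. Under full participation and with fixed problem constants, tuning $\eta$ gives $O((NT)^{-1/2}+R^{-2/3})$. Under partial participation, the choice $\gamma=\eta N/S$ makes $w=1$.

## 4 Sharpness

**Theorem 3 (Matching Lower Bound).** *Let $S=N$, $E=1$ and $\gamma=\eta$. Fix any $N,R$ and positive $L,\rho,\zeta,\Delta,\eta$ with $1/R\le L\eta\le1$ and $\eta\zeta^2\le\Delta$. There is an instance with initial gap at most $\Delta$, satisfying Assumptions 1 and 2 with $M=1$ and some finite $\kappa$, on which*
$$\frac1R\sum_{t<R}\mathbb E\|\bar g^t\|^2\ge\frac1C\Big(\frac\Delta{\eta R}+\frac{L\eta\zeta^2}{\sqrt N}+\min\big\{L\eta\zeta^2,\ \rho^{2/3}(\eta\zeta^2)^{4/3}\big\}\Big).\tag{5}$$

***Proof sketch.*** For the second term, each client has a nearly flat adapter coupled to its own coordinate of the base. For the third, the adapter noise varies periodically with the base. This produces a mean force that pushes the base in one direction indefinitely, whatever the number of clients. Appendix B has the full proof.

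In this setting $\kappa$ drops out of $\mathcal B$. So (2) and (5) agree up to constants and the term $L^2\eta^2\zeta^2$, which is $O(\mathcal A)$ once $\eta\le\rho\zeta/L^3$. For $E=1$, no constant step size in the stated range improves on $N^{-1/4}T^{-1/2}+T^{-4/7}$. In particular, the linear speedup of Theorem 2 becomes exactly a $\sqrt N$ speedup when PL is dropped.

## 5 Related Work

The update of pFedDPO is an instance of FedSim (Pillutla et al. 2022). The sharpest general analysis we know is that of Chen et al. (2023, Theorems 3.7 and 3.11), who also use outer step sizes to suppress client drift. Both papers bound the shared and private gradients together and need only Lipschitz gradients and bounded variance. The example in Section 2 shows that their private-noise term is unavoidable for that sum. The table compares adapter costs at full participation.

| Result | Extra conditions | Quantity | Adapter cost |
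|---|---|---|---|
| Pillutla et al.; Chen et al. | none | base and adapter gradients | $O(\eta)$ |
| Jiang and Sarkar | PL, stationarity | $\nabla F$ | $C\varepsilon_\phi$ |
| Theorems 1 and 3 | Lipschitz Hessian, fourth moments | base gradient | $\Theta(\eta/\sqrt N+\eta^{4/3})$ |
| Theorem 2 | the same, and PL | $\nabla F$ | $O(\eta/N+\eta^2)$ |

Li, Huang, and Huang (2023) treat strongly convex private problems using variance reduction and second-order oracles, and note that their method has no linear speedup in that setting. Wang, Liu, and Lui (2026) show that unrestricted LoRA-SGD can fail to converge in expectation under bounded variance.

The exponent $4/7$ corresponds to the $\epsilon^{-3.5}$ complexity of Fang, Lin, and Zhang (2019), from whom we borrow the idea of freezing the Hessian and splitting its spectrum. They obtain that exponent on one machine for an averaged output with a stopping rule. Cutkosky and Mehta (2020) obtain it with a different optimizer. It fails for the iterates of plain SGD (Drori and Shamir 2020). Our results concern the iterates, as (1) does, and show that the base gradient attains this exponent exactly when $N\gtrsim T^{2/7}$.

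Measuring descent at corrected points follows perturbed-iterate analysis (Mania et al. 2017). For a fully shared model, the reduction of noise-induced bias under third-order smoothness is due to Glasgow, Yuan, and Ma (2022) and Mangold et al. (2024), among others. The periodic instance in Theorem 3 is inspired by transport from state-dependent diffusion (Büttiker 1987).

## 6 Conclusion

The convergence of pFedDPO requires neither adapter stationarity nor PL. Private noise partly averages out in the base gradient even though adapters are never averaged. Its worst-case cost is of order $\eta/\sqrt N+\eta^{4/3}$, and PL lowers this to $O(\eta/N+\eta^2)$.

## Appendix A: Proof of Theorems 1 and 2

### A.1 Setup

Dividing the losses by $L$ and multiplying the step sizes by $L$ preserves the iterates, so we take $L=1$. The constant $c\le1/2$ is fixed in Lemma 5. The symbol $\lesssim$ hides absolute constants that do not depend on $c$. Put
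$$a=\eta E,\qquad b=p\gamma E=wa,\qquad\sigma^2=\gamma\zeta^2,\qquad\upsilon=\gamma^2E\zeta^2 .$$
The step-size condition gives
$$aM\le cp,\qquad b\le a\le\gamma E\le cw/M.\tag{6}$$

Let $\mathbb E_t$ condition on everything before round $t$, and let
$$\overline{\mathbb E}X=\frac1{RN}\sum_{t<R}\sum_i\mathbb EX_i^t .$$
We omit indices when they are clear. All averages below are finite, because gradients grow at most linearly.

For the analysis, let every client perform its local run, independently of $\mathcal S_t$, and let $\mathbf 1_i$ indicate $i\in\mathcal S_t$. Write $z_i=(\theta^t,\phi_i^t)$. Let $\xi_i$ be the sum of the $E$ stochastic gradient errors. Let $d_i$ be the average of the $E$ exact local gradients minus $\nabla f_i(z_i)$. Then
$$\begin{aligned}\theta^{t+1}-\theta^t&=-\frac1S\sum_i\mathbf 1_i\big[a(\nabla_\theta f_i(z_i)+d_{i,\theta})+\eta\xi_{i,\theta}\big],\\ \phi_i^{t+1}-\phi_i^t&=-\mathbf 1_i\big[\gamma E(\nabla_\phi f_i(z_i)+d_{i,\phi})+\gamma\xi_{i,\phi}\big].\end{aligned}\tag{7}$$

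For a fixed vector $x$ and a centered random vector $n$, expanding the square gives
$$\mathbb E\|x+n\|^4\le\|x\|^4+8\|x\|^2\,\mathbb E\|n\|^2+3\,\mathbb E\|n\|^4.\tag{8}$$
We have $\mathbb E_t\|\xi_i\|^2\le E\zeta^2$, and iterating (8) gives $\mathbb E_t\|\xi_i\|^4\lesssim E^2\zeta^4$.

With $Y=-\gamma\xi_{i,\phi}$, split the adapter noise into
$$n_i=\mathbf 1_i\big(Y1_{\{\|Y\|\le\sigma\}}-\mathbb E_t[Y1_{\{\|Y\|\le\sigma\}}]\big),\qquad n_i'=\mathbf 1_iY-n_i .$$
Given the past and $\mathcal S_t$, both parts are centered and independent across clients. Since $p\,\mathbb E_t\|Y\|^4\lesssim b\upsilon\sigma^2$,
$$\|n_i\|\le2\sigma,\quad\mathbb E_t\|n_i\|^2\le b\sigma^2,\quad\mathbb E_t\|n_i\|^4\lesssim b\upsilon\sigma^2,\quad\mathbb E_t\|n_i'\|^2+\sigma\,\mathbb E_t\|n_i'\|\lesssim b\upsilon.\tag{9}$$

### A.2 Consequences of PL

This subsection is needed only for Theorem 2.

**Lemma 1.** *Under Assumptions 1 and 3:*

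1. *The distance from $\phi$ to $\arg\min f_i(\theta,\cdot)$ is at most $\|\nabla_\phi f_i(\theta,\phi)\|/\mu$.*
2. *$\|\nabla_\theta f_i-\nabla F_i\|^2\le(2/\mu)\|\nabla_\phi f_i\|^2$.*
3. *At an adapter minimizer, $H=\nabla^2_{\phi\phi}f_i$ and $J=\nabla^2_{\theta\phi}f_i$ satisfy $0\preceq H\preceq H^2/\mu$ and $J^\top J\preceq2H$.*

*Proof.* Part 1 is the error bound for smooth PL functions (Karimi, Nutini, and Schmidt 2016, Theorem 2). The function $f_i-F_i$ is nonnegative and $2$-smooth in $\theta$. Hence
$$\|\nabla_\theta f_i-\nabla F_i\|^2\le4(f_i-F_i)\le(2/\mu)\|\nabla_\phi f_i\|^2,$$
which proves part 2. Evaluate this chain at $\phi^*+\epsilon v$, where $\phi^*$ is a minimizer. Dividing by $\epsilon^2$ and letting $\epsilon\to0$ gives $\|Jv\|^2\le2v^\top Hv\le(2/\mu)\|Hv\|^2$. ∎

Centering a family of vectors does not increase its mean square. So part 2 gives Assumption 2 with $\kappa^2=2\kappa_{\rm eff}^2$ and $M=4/\mu$.

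### A.3 Filtering the Adapter Noise

We treat two cases together.

- **Case G** (general): $\chi\ge1$ is a free parameter and $\Lambda=1$.
- **Case P** (Assumption 3 holds): $\chi=\Lambda=1/\mu$.

Set
$$\nu=\chi\sigma^2,\qquad\bar\delta=\frac{cw}{\rho\chi\Lambda},\qquad K=\lceil\chi/b\rceil,$$
so that $\chi\le Kb\le2\chi$. Until Section A.7 we assume $\nu\le\bar\delta^2$.

Block $j$ consists of the rounds $jK\le t<(j+1)K$. Its *age* in round $t\ge jK$ is $m=\lfloor t/K\rfloor-j$. We recursively define corrections $\delta_i^{t,j}$, equal to zero for $t\le jK$, and the corrected points
$$x_i^t=z_i^t-(0,\delta_i^t),\qquad\delta_i^t=\sum_j\delta_i^{t,j}.$$

At the start of block $j$, choose an anchor $\hat x_i^j$. In Case G it is $x_i^{jK}$. In Case P, replace the adapter of $x_i^{jK}$ by a nearest minimizer, chosen measurably. Let $H_i^j$ and $J_i^j$ be the $\phi\phi$ and $\theta\phi$ blocks of $\nabla^2f_i(\hat x_i^j)$.

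For integers $k\ge0$ with $2^k\le\chi$, let $\Pi_k$ be the spectral projector of $H_i^j$ on the band $[2^k/\chi,2^{k+1}/\chi)$. In a round $t$ of block $j$, call band $k$ *open* if
$$\|\Pi_k\delta_i^{t,j}\|\le2^{-k/8}\bar\delta,$$
and *closed* otherwise. Let $P_i^t$ be the sum of the projectors of the open bands. It is determined before round $t$. Define
$$\delta_i^{t+1,j}=(I-bH_i^j)\delta_i^{t,j}+1_{\{t\in\text{block }j\}}P_i^tn_i^t,\qquad q_i^t=(I-P_i^t)n_i^t.\tag{10}$$

**Lemma 2.** *Let $\Xi=\nu/N$ in Case G and $\Xi=2\sigma^2/N$ in Case P.*

1. *At age $m$, $\|\delta_i^{t,j}\|\lesssim e^{-m}\bar\delta$ surely, and $\mathbb E\|\delta_i^{t,j}\|^4\lesssim e^{-4m}\nu^2$.*
2. *In any round, band $k$ is closed with probability at most $20\cdot2^{-3k/2}\nu^2/\bar\delta^4$.*
3. *$\overline{\mathbb E}\|\sum_jH_i^j\delta_i^{t,j}\|^2\le\sigma^2$ and $\overline{\mathbb E}\|\frac1N\sum_{i,j}J_i^j\delta_i^{t,j}\|^2\le\Xi$.*

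*Proof.* A closed band only contracts, and an open band receives an increment of norm at most $2\sigma$. By induction, $\|\Pi_k\delta^{t,j}\|\le2^{-k/8}\bar\delta+2\sigma$. There are at most $2\chi$ bands and they are orthogonal, so $\|\delta^{t,j}\|^2\lesssim\bar\delta^2+\nu\lesssim\bar\delta^2$.

On band $k$, the contraction factor is at most $1-b\lambda$, where $\lambda=2^k/\chi\le1$. By (9), $\mathbb E\|\Pi_k\delta^{t,j}\|^2\le\sigma^2/\lambda$. Using (8) and $\mathbb E_t\|n\|^4\le4b\sigma^4$,
$$\mathbb E\|\Pi_k\delta^{t,j}\|^4\le\frac{8b\sigma^4/\lambda+12b\sigma^4}{b\lambda}\le20\cdot4^{-k}\nu^2 .$$
Markov's inequality gives part 2. Minkowski's inequality over $k$ gives $\mathbb E\|\delta^{t,j}\|^4\lesssim\nu^2$. After its block ends, $\delta^{t,j}$ contracts by $(1-b/\chi)^K\le e^{-1}$ per block. This proves part 1.

For part 3, unroll (10) into terms $(I-bH)^{t-1-l}P_i^ln_i^l$ with $l<t$. Every matrix applied to $n_i^l$ is determined before round $l$. The terms are therefore orthogonal in $L^2$ across rounds and clients, also after multiplication by their $H$ or $J$.

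For an eigenvalue $h\in[1/\chi,1]$, we have $\sum_{k\ge0}(1-bh)^{2k}\le1/(bh)$. Hence
$$\sum_{k\ge0}\|H(I-bH)^kPn\|^2\le\frac{\|n\|^2}b,\qquad\sum_{k\ge0}\|J(I-bH)^kPn\|^2\le\frac{\chi\|n\|^2}b .$$
In Case P, the inequality $J^\top J\preceq2H$ replaces the last $\chi$ by $2$. Sum over $t$ first and apply (9). ∎

### A.4 Motion of the Corrected Points

Define $g=\frac1N\sum_i\nabla_\theta f_i(x_i)$, $u_i=\nabla_\phi f_i(x_i)$, and the linearization error
$$e_i=\nabla f_i(z_i)-\nabla f_i(x_i)-\sum_j\big(J_i^j\delta_i^{t,j},\,H_i^j\delta_i^{t,j}\big).$$
Put
$$D=\overline{\mathbb E}\|g\|^2+w\overline{\mathbb E}\|u_i\|^2,\qquad\mathcal E=\overline{\mathbb E}\|e_i\|^2,$$
$$V=\frac{\eta\zeta^2}S+\frac{(1-p)a\kappa^2}S+\eta^2(E-1)^2\kappa^2+\upsilon+\Xi,\qquad\Omega=cD+V+\mathcal E .$$
By Lemma 2(3),
$$\overline{\mathbb E}\|\bar g-g\|^2\le2\Xi+2\mathcal E.\tag{11}$$

Equations (7) and (10) give $x_i^{t+1}=x_i^t+s_i+(0,q_i)$, where $s_i=(\theta^{t+1}-\theta^t,\,y_i)$ and
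$$y_i=-b(u_i+e_{i,\phi})-\gamma E(\mathbf 1_i-p)\nabla_\phi f_i(z_i)-\gamma E\,\mathbf 1_id_{i,\phi}+n_i'.\tag{12}$$

**Lemma 3.** *We have $\mathbb E_ts_i=-a\big(g+\epsilon,\ w(u_i+\epsilon_i)\big)$, where*
$$\overline{\mathbb E}\|d_i\|^2+\overline{\mathbb E}\|\epsilon\|^2+\overline{\mathbb E}\|\epsilon_i\|^2\lesssim\Omega,\qquad\overline{\mathbb E}\|s_i\|^2\lesssim a\Omega .$$

*Proof.* Let $Z=\overline{\mathbb E}\|\nabla_\phi f_i(z_i)\|^2$. Lemma 2(3) gives $Z\le3(D/w+\mathcal E+\sigma^2)$. By (6), $p\le w$ and $p\sigma^2=w\eta\zeta^2$,
$$\gamma EZ\lesssim\Omega,\qquad aMZ/S\lesssim\Omega.\tag{13}$$

Let $\varrho$ be the largest conditional $L^2$ distance from $z_i$ of the $E$ points at which client $i$ evaluates a gradient. Smoothness and Minkowski's inequality give
$$\varrho\le(E-1)\big(\eta\|\nabla_\theta f_i(z_i)\|+\gamma\|\nabla_\phi f_i(z_i)\|\big)+\gamma E\varrho+\sqrt\upsilon .$$
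Since $\gamma E\le1/2$ and $\mathbb E_t\|d_i\|^2\le\varrho^2$, Assumption 2 yields
$$\overline{\mathbb E}\|d_i\|^2\lesssim\eta^2(E-1)^2\big(\overline{\mathbb E}\|\bar g\|^2+\kappa^2+MZ\big)+\gamma^2E^2Z+\upsilon .$$
This is $\lesssim\Omega$ by (6), (11) and (13).

The formula for the mean holds with $\epsilon=\bar g-g+\frac1N\sum_i\mathbb E_td_{i,\theta}$ and $\epsilon_i=e_{i,\phi}+\mathbb E_td_{i,\phi}$. Their bounds follow, and so
$$\overline{\mathbb E}\|\mathbb E_ts_i\|^2\lesssim a^2(D+\Omega)\lesssim a\Omega.\tag{14}$$

The mean of $S$ vectors sampled without replacement has variance at most $2(1-p)/S$ times the population variance. Thus (7), (9) and (12) give
$$\overline{\mathbb E}\|s_i-\mathbb E_ts_i\|^2\lesssim\frac{a^2(1-p)(\kappa^2+MZ)}S+\frac{a\eta\zeta^2}S+a\,\overline{\mathbb E}\|d_i\|^2+b\gamma EZ+b\upsilon .$$
By (13), this is $\lesssim a\Omega$. ∎

### A.5 The Linearization Error

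Let $\omega_m=\|\nabla^2f_i(x_i^t)-\nabla^2f_i(\hat x_i^j)\|$, where $j$ is the block of age $m$. Quantities indexed by $m$ are zero if there is no such block. Put $W_0=\rho^2\Lambda^2\nu^2$.

**Lemma 4.** *We have $\mathcal E+\nu\,\overline{\mathbb E}\omega_0^2\lesssim c\Omega+W_0$. Consequently, $\Omega\lesssim cD+V+W_0$ for small enough $c$.*

*Proof.* In Case P, Lemma 1(1) and smoothness give
$$\|x^{jK}-\hat x^j\|\le\chi\|u^{jK}\|\le\chi\|u^t\|+\chi\|x^t-x^{jK}\|.$$
In Case G the left side is zero. In both cases $\omega_m\le\rho(X_m+Y_m)$, where
$$X_m=\chi\|u^t\|+2\Lambda\Big\|\sum_{l=jK}^{t-1}s^l\Big\|,\qquad Y_m=2\Lambda\Big\|\sum_{l=jK}^{t-1}q^l\Big\|.$$

Each sum has at most $(m+1)K$ terms, and a given $l$ occurs for at most $(m+1)K$ values of $t$. Split $s^l$ into its conditional mean and a martingale difference. Apply Cauchy–Schwarz and (14) to the first part, and orthogonality and Lemma 3 to the second. Since $Ka\le2\chi/w$,
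$$\overline{\mathbb E}X_m^2\lesssim(m+1)^2(\Lambda\chi/w)^2(D+\Omega).$$
By the definition of $\bar\delta$,
$$\rho^2\bar\delta^2\,\overline{\mathbb E}X_m^2\lesssim(m+1)^2c^2(D+\Omega)\lesssim(m+1)^2c\,\Omega.\tag{15}$$

The $q^l$ are martingale differences. So (8), (9) and $Kb\le2\chi$ give $\mathbb EY_m^4\lesssim(m+1)^2\Lambda^4\nu^2$.

Use the sure bound in Lemma 2(1) for the term with $X_m$. Use Cauchy–Schwarz and the fourth-moment bounds for the term with $Y_m$. This gives
$$\overline{\mathbb E}\big[\omega_m^2\|\delta^{t,j}\|^2\big]\lesssim(m+1)^2e^{-2m}(c\Omega+W_0).$$
Taylor's theorem gives $\|e_i\|\le\frac\rho2\|\delta_i^t\|^2+\sum_m\omega_m\|\delta_i^{t,j}\|$. Also $\mathbb E\|\delta_i^t\|^4\lesssim\nu^2$ by Lemma 2(1). Minkowski's inequality over $m$ now bounds $\mathcal E$.

The bound on $\nu\overline{\mathbb E}\omega_0^2$ follows from (15), $\nu\le\bar\delta^2$ and $\mathbb EY_0^2\lesssim\Lambda^2\nu$. For the last claim, substitute the bound on $\mathcal E$ into the definition of $\Omega$ and absorb the multiple of $c\Omega$. ∎

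### A.6 Descent

Let $W_1=w\sigma^2/\chi$ in Case G and $W_1=w\sigma^2\nu/\bar\delta^2$ in Case P.

**Lemma 5.** *For a small enough absolute constant $c$,*
$$D+\overline{\mathbb E}\|\bar g\|^2\le C\Big(\frac\Delta{aR}+V+W_0+W_1\Big).$$

*Proof.* Write $\tilde q=(0,q_i)$ and $\mathcal H_i=\nabla^2f_i(x_i)$. Apply smoothness at $x_i+\tilde q$, and expand the value and gradient there around $x_i$. This gives
$$f_i(x_i^{t+1})-f_i(x_i)\le\langle\nabla f_i(x_i),s_i+\tilde q\rangle+s_i^\top\mathcal H_i\tilde q+\tfrac12\tilde q^\top\mathcal H_i\tilde q+\|s_i\|^2+\rho\|q_i\|^3+\rho^2\|q_i\|^4.\tag{16}$$
We apply $\overline{\mathbb E}$ to each term. The left side telescopes to at least $-\Delta/R$, since $x_i^0=z_i^0$.

*Linear term.* Since $\mathbb E_tq_i=0$, Lemma 3 and Young's inequality bound it by $-aD/2+O(a\Omega)$.

*Last three terms.* By Lemma 3, (9) and Cauchy–Schwarz, they total
$$\lesssim a\Omega+b\rho\sigma^2\sqrt\upsilon+b\rho^2\sigma^4\lesssim a(\Omega+W_0).$$

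*Cross term.* After averaging over clients, its base part is $\langle\theta^{t+1}-\theta^t,\frac1N\sum_i\mathcal H_{i,\theta\phi}q_i\rangle$. By orthogonality across clients, the second vector has mean square at most $b\sigma^2/N$. Since $\sigma^2/N=w\eta\zeta^2/S\le V$, this part is $\lesssim a\Omega$.

For the adapter part, use (12). Its first two summands are determined by the past and $\mathcal S_t$, so they contribute zero. The other two contribute at most
$$\gamma E\,\overline{\mathbb E}\big[\mathbf 1_i\|d_i\|^2+\|q_i\|^2\big]+2\sigma\,\overline{\mathbb E}\|n_i'\|\lesssim b\big(\overline{\mathbb E}\|d_i\|^2+\upsilon\big)\lesssim a\Omega .$$

*Curvature term, Case G.* The vector $q_i$ lies in the span of the eigenvectors of the current $H_i^j$ whose eigenvalues are below $1/\chi$ or in a closed band. Hence
$$\tilde q^\top\mathcal H_i\tilde q\le\Big(\frac1\chi+\sum_{k\text{ closed}}\frac{2^{k+1}}\chi+\omega_0\Big)\|q_i\|^2 .$$
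The bracket is determined before round $t$. By Lemma 2(2), the sum has expectation $\lesssim1/\chi$. Also $\omega_0\le1/\chi+\chi\omega_0^2$. By (9), the average is $\lesssim a(W_1+\nu\overline{\mathbb E}\omega_0^2)$.

*Curvature term, Case P.* Some band is closed with probability $\lesssim\nu/\bar\delta^2$. On that event, which is determined before round $t$, use $\tilde q^\top\mathcal H_i\tilde q\le\|q_i\|^2$.

Otherwise $H_i^jq_i=0$, because Lemma 1(3) puts every nonzero eigenvalue in a band. Let $H'$ be the adapter Hessian at an adapter minimizer nearest to $x_i^t$. Then
$$\omega':=\|\mathcal H_{i,\phi\phi}-H'\|\le\min\{2,\rho\chi\|u_i\|\},\qquad\|H'q_i\|\le(\omega'+\omega_0)\|q_i\|.$$
Using $H'\preceq\chi H'^2$,
$$\tilde q^\top\mathcal H_i\tilde q\le\big(\omega'+\chi(\omega'+\omega_0)^2\big)\|q_i\|^2\le\big(5\rho\chi^2\|u_i\|+2\chi\omega_0^2\big)\|q_i\|^2 .$$
Since $\sqrt{W_0}=\rho\chi^2\sigma^2$, the average is $\lesssim a(W_1+\sqrt{W_0D}+\nu\overline{\mathbb E}\omega_0^2)$.

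*Combining the terms.* Apply Lemma 4 and $\sqrt{W_0D}\le cD+W_0/c$. For an absolute constant $C_1$ independent of $c$,
$$\frac D2\le\frac\Delta{aR}+C_1\Big(cD+V+\frac{W_0}c+W_1\Big).$$
Fix $c\le1/(4C_1)$, small enough also for Lemma 4. This bounds $D$. The bound on $\overline{\mathbb E}\|\bar g\|^2$ follows from (11) and Lemma 4. ∎

### A.7 Completing the Proofs

**The bound without filtering.** Take $n_i=0$ and $n_i'=-\gamma\mathbf 1_i\xi_{i,\phi}$. Then $\delta$, $q$ and $e$ vanish, and we may take $\Xi=0$. In Lemma 3, only the bound on $n_i'$ changes: now $\mathbb E_t\|n_i'\|^2\le b\sigma^2$. Thus $\overline{\mathbb E}\|s_i\|^2\lesssim a(\Omega+w\sigma^2)$.

With $q=0$, inequality (16) follows from smoothness alone. Telescoping and absorbing $cD$ as before gives
$$\overline{\mathbb E}\|\bar g\|^2\le D\le C(\mathcal B+w\sigma^2).\tag{17}$$
This uses neither Hessians nor fourth moments.

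**Theorem 1.** In Case G, choose
$$\chi=\min\Big\{\sqrt{wN},\ \Big(\frac{cw}{\rho\sigma}\Big)^{2/3}\Big\}.$$
Suppose first that $\chi\ge1$. The second entry ensures $\nu\le\bar\delta^2$, and hence $W_0\le\rho^2\bar\delta^2\nu\le w\sigma^2/\chi$. The first entry ensures $\Xi\le w\sigma^2/\chi$. Lemma 5 gives
$$D+\overline{\mathbb E}\|\bar g\|^2\le C(\mathcal B+w\sigma^2/\chi).$$
If $\chi<1$, the same bound follows from (17). Finally,
$$\frac{w\sigma^2}\chi\le\sigma^2\sqrt{\frac wN}+c^{-2/3}w^{1/3}\rho^{2/3}\sigma^{8/3}.$$
Taking the better of this and (17), and restoring $L$, proves (2). The statement about nearby adapter points follows from the bound on $D$ and from $\mathbb E\|\delta_i^t\|^2\lesssim\nu\le\sqrt N\sigma^2$. ∎

**Theorem 2.** For each construction above, Lemma 1(2) at the points $x_i$ and Cauchy–Schwarz give
$$\overline{\mathbb E}\|\nabla F(\theta^t)\|^2\le\Big(1+\frac2{\mu w}\Big)D .$$
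The proof of Theorem 1 therefore gives (4) with $\mathcal A$.

In Case P, we have $\Xi\le2\eta\zeta^2/S$ and $W_0\le W_1=\rho^2\sigma^4/(c^2\mu^5w)$. If $\nu\le\bar\delta^2$, Lemma 5 gives $D\le C(\mathcal B+W_1)$. Otherwise $w\sigma^2\le W_1$, and (17) gives the same bound. Restoring $L$ proves (4). ∎

## Appendix B: Proof of Theorem 3

It suffices to attain each of the three terms on some instance.

**The optimization term.** Take $f_i=\theta^2/(4\eta R)$, with no noise and initial value $\Delta$. The curvature is at most $L$. For $t<R$,
$$\|\bar g^t\|^2=\frac\Delta{\eta R}\Big(1-\frac1{2R}\Big)^{2t}\ge\frac\Delta{4\eta R}.$$

The other two terms have the form $\lambda\eta\zeta^2$, with $\lambda=L/\sqrt N$ or $\lambda=\min\{L,(\rho^2\eta\zeta^2)^{1/3}\}$. For each, we construct an instance with $\mathbb E\|\bar g^t\|^2\gtrsim\lambda\eta\zeta^2$ for all $t\ge C_2/(\eta\lambda)$, where $C_2\ge1$ is absolute. This suffices if $R\ge4C_2/(\eta\lambda)$. Otherwise $\lambda\eta\zeta^2\le\lambda\Delta\lesssim\Delta/(\eta R)$, and the first instance suffices.

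**The square-root term.** Fix a smooth, compactly supported $\pi_0$ with $\pi_0(x)=x$ on $[-1,1]$ and $|\pi_0(x)|\le|x|$. Put $\pi(x)=\ell\pi_0(x/\ell)$ and $k=N^{-1/2}$. For $\theta\in\mathbb R^N$ and $\phi\in\mathbb R$, let
$$f_i(\theta,\phi)=L'\big[\pi(\theta_i)\pi(\phi)+k(\|\theta\|^2+\phi^2)\big].$$
Start at zero, and add noise $\pm\zeta$ to the adapter gradient only.

The second derivatives are $O(L')$ and the third are $O(L'/\ell)$. So Assumption 1 holds if $L'\le L/3$ is a small absolute multiple of $L$ and $\ell$ is large. The client-dependent part of the base gradient is bounded, which gives Assumption 2. With $x_i=\theta_i/k$,
$$f\ge L'k^3\sum_i\big(x_i^2+\phi_i^2-|x_i\phi_i|\big)\ge0,$$
so the initial gap is zero.

Put $h=\eta L'k\le1/3$. While the cutoff is inactive, $U_i=(x_i,\phi_i)$ obeys
$$U_i^{t+1}=(I-hQ)U_i^t\pm\eta\zeta(0,1)^\top,\qquad Q=\begin{pmatrix}2&1\\1&2\end{pmatrix}.$$
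Then $\|U_i^t\|\le\eta\zeta/h$ surely, so the cutoff stays inactive if $\ell>\eta\zeta/h$.

Coordinate $i$ of $\bar g$ is $L'k^2(2x_i+\phi_i)$. Diagonalizing $Q$ gives
$$\mathbb E\|\bar g^t\|^2=\frac{L'^2k^2\eta^2\zeta^2}4\sum_{l<t}\big(3(1-3h)^l-(1-h)^l\big)^2 .$$
By Bernoulli's inequality, each summand with $l\le1/(9h)$ is at least $1$. Hence $\mathbb E\|\bar g^t\|^2\ge L'\eta\zeta^2/(36\sqrt N)$ for $t\ge1/(9h)$.

**The four-thirds term.** We first work at unit scale, with step size $h\le1$, $\theta\in\mathbb R$ and adapter $\phi=(\varphi_1,\varphi_2)$. Every client has the loss $f^\circ=\frac12\|\phi\|^2+\alpha\Phi$, where $0<\alpha\le1$ and
$$\Phi=\sin\theta\,(\cos\varphi_1-\tfrac12)-\cos\theta\,(\cos\varphi_2-\tfrac12).$$
Start at zero. Add independent centered Gaussian noise of variance $(2-h)v_k(\theta)/h$ to the gradient in $\varphi_k$, where
$$e^{-v_1(\theta)/2}=\tfrac12+\tfrac14\cos\theta,\qquad e^{-v_2(\theta)/2}=\tfrac12+\tfrac14\sin\theta .$$
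The functions $\sqrt{v_k}$ are bounded and Lipschitz. If $\varphi_k\sim\mathcal N(0,v_k(\theta))$, then
$$\mathbb E\,\partial_\theta\Phi=\tfrac14\cos^2\theta+\tfrac14\sin^2\theta=\tfrac14.\tag{18}$$

With standard Gaussians $G_k^t$, each client's update is
$$\varphi_k^{t+1}=(1-h)\varphi_k^t-h\alpha\,\partial_{\varphi_k}\Phi+\sqrt{h(2-h)v_k(\theta^t)}\,G_k^t .$$
Unrolling shows that $\mathbb E\|\phi^t\|^2\lesssim1$. Also $|\theta^{t+1}-\theta^t|\le3h\alpha$ surely.

Fix $k_0\ge1$, put $n=\lceil k_0/h\rceil$, and let $t\ge n$. Unroll the last $n$ updates and make three changes:

- Drop the initial value, which costs $O(e^{-k_0})$ in $L^2$.
- Drop the terms with $\alpha$, which costs $O(\alpha)$.
- Replace each $v_k(\theta^l)$ by $v_k(\theta^{t-n})$. This costs $O(\alpha k_0)$, by martingale orthogonality and $\sum_{l\ge0}h(2-h)(1-h)^{2l}=1$.

Given the past at time $t-n$, the result is a centered Gaussian with variance $v_k(\theta^{t-n})(1-(1-h)^{2n})$. Since $\partial_\theta\Phi$ is Lipschitz and $|\theta^t-\theta^{t-n}|\le6\alpha k_0$, equation (18) gives
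$$\mathbb E\,\partial_\theta\Phi(\theta^t,\phi^t)=\tfrac14+O(e^{-k_0}+\alpha k_0).$$
Choose the absolute constant $k_0$ large, and then $\alpha$ small, so that this is at least $1/8$. Jensen's inequality gives $\mathbb E|\bar g^t|^2\ge\alpha^2/64$ for all $t\ge n$ and every $N$.

Now let $\lambda=\min\{L,(\rho^2\eta\zeta^2)^{1/3}\}$ and $\ell^2=\eta\zeta^2/\lambda$. Take $f_i=c_1\lambda\ell^2f^\circ(\cdot/\ell)$, and multiply the noise by $c_1\lambda\ell$. The iterates divided by $\ell$ follow the unit-scale process with $h=c_1\eta\lambda$. The rescaled instance has:

- smoothness constant $O(c_1\lambda)$;
- Hessian Lipschitz constant $O(c_1\lambda/\ell)=O(c_1\rho)$;
- fourth noise moment $O(c_1^2\zeta^4)$;
- initial gap $O(c_1\eta\zeta^2)$ and bounded base gradients.

All requirements therefore hold for a small absolute $c_1$. For $t\ge\lceil k_0/(c_1\eta\lambda)\rceil$,
$$\mathbb E|\bar g^t|^2\ge(c_1\lambda\ell\alpha/8)^2\gtrsim\lambda\eta\zeta^2 .\qquad∎$$

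## Appendix C: Discussion of the Assumptions

**Why two-factor LoRA is covered.** Suppose the nonnegative sample losses have uniformly bounded derivatives of orders one to three in the weights. This holds for DPO with log-linear policies, bounded features and bounded response length. Since $\Gamma$ is bilinear, every sample adapter gradient has norm at most $G\|\phi\|$ for some constant $G>0$.

Fix any radius $r_0>0$ that bounds the initial adapters. Let $\varsigma$ be a smooth function with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Add the nonnegative radial penalty with gradient $2G\varsigma(\|\phi\|/r_0)\phi$. It has no effect while $\|\phi\|\le r_0$.

For $\gamma\le1/(2G)$, a step multiplies $\|\phi\|$ by at most $1+\gamma G-2\gamma G\varsigma$. This factor is at most $3/2$, and it is at most $1$ when $\|\phi\|\ge2r_0$. So every adapter stays in the ball of radius $3r_0$.

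We may therefore multiply $\Gamma$ by a smooth, compactly supported cutoff equal to one on the ball of radius $4r_0$, without changing the run. The resulting losses have bounded second and third derivatives, bounded noise and bounded base gradients. Assumptions 1 and 2 hold with $M=1$, and Theorem 1 applies from the standard LoRA initialization.

**Why the heterogeneity terms differ from (1).** Both examples have two clients, no adapter and no gradient noise.

For $f_{1,2}=\frac12\theta^2\pm\kappa\theta$ and $S=E=1$, we get $\mathbb E|F'(\theta^t)|^2\to\eta\kappa^2/(2-\eta)$. A sampling term linear in $\eta$ is therefore necessary.

Next take $S=2$, $f_1=\psi(\theta)+\kappa\theta$ and $f_2=-\kappa\theta$. Here $\psi\ge0$ is smooth with bounded second and third derivatives, equals $\theta^2/2$ on $[-\kappa,\kappa]$, and has $|\psi'|\le2\kappa$. For small $\eta E$, the iterates from zero stay in that interval and converge to
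$$\kappa\Big(\frac{\eta E}{1-(1-\eta)^E}-1\Big)\asymp\eta(E-1)\kappa .$$
Since $F'=\theta/2$ there, the drift term must be quadratic in $E-1$.

## Limitations

Without PL, Theorem 1 controls the base gradient at the trained adapters and does not certify that they are globally optimal. Its gain over the $O(\eta)$ adapter cost uses Lipschitz Hessians and fourth moments. For two-factor LoRA, it requires control of the factor norms, as in Appendix C. Theorem 2 inherits the restrictive PL condition. It also has a prefactor $L/(\mu w)$ that does not appear in (1), and its $\Delta$ includes the initial adapter error. We do not claim that its powers of $L/\mu$ are optimal. Theorem 3 concerns constant-step pFedDPO with $S=N$ and $E=1$, and its instances satisfy our assumptions but are not DPO losses. Finally, the analysis covers stochastic gradient steps and not AdamW.
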